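# Second-Order Convergence of Asynchronous SGD Without Perturbation: When Do Stragglers Replace the Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent can need exponential time to get past strict saddle points. General polynomial-time second-order guarantees for stochastic gradient descent therefore inject noise, or assume that the gradient noise excites the escape directions. Can asynchrony do this job by itself?

We show that it can, and we determine when. We study plain asynchronous parallel stochastic gradient descent (APSGD) with consistent read, a constant step size, a random initial point and independent random delays. Suppose the delay law has finite mean and is bounded below by some power law. Then, with polynomially many workers, APSGD reaches a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{\rho\epsilon}\,I$ in $\mathrm{poly}(d)\,\widetilde O(\epsilon^{-2})$ rounds, on every smooth objective that is analytic, with polynomial bounds, near its saddles. The gradients may be exact. With bounded delays the same algorithm can need $e^{\Omega(d)}$ rounds, however many workers it has. Among nonincreasing delay laws with finite mean, a power-law lower bound is necessary and sufficient for polynomial total work. The proof rests on a Nikodym-type inequality for semialgebraic sets.

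## 1 Introduction

In asynchronous training the master applies gradients computed at old parameters. The theory mostly treats this staleness as an error and asks how much of it is harmless [9, 10, 11]. Wang, Shen and Zhao [1] asked this for second-order convergence. They proved that APSGD with $K$ steps and batch size $M$ finds approximate local minima with a linear speedup when the delays are at most $\widetilde O(K^{1/3}M^{-1/3})$.

Their algorithm adds a Gaussian vector to every update, which the algorithm used in practice does not. They regard this perturbation as necessary because of a theorem of Du et al. [2]. While gradient descent waits at one saddle, it can contract exponentially in the direction needed to leave the next one, so the waiting times grow geometrically. Du et al. expected the same for general stochastic gradient descent with degenerate noise.

However, the analysis in [1] contains an asymmetry. Its instability theorem shows that no bounded delay stops the exponential growth along negative curvature. A very late gradient, on the other hand, can undo an exponential contraction, because it was computed before the contraction took place. This leads to our question.

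> **For which delays does APSGD escape saddle points in polynomial time with no perturbation and no lower bound on the gradient noise?**

The answer is decided by the tail of the delay law. Any power-law tail suffices, however large its exponent, and no tail that is lighter than every power does. So rare stragglers give an exponential speedup over the synchronous algorithm with the same step size, the same gradient oracle and any number of workers. Table 1 compares the guarantees.

**Table 1.** Time to reach a second-order stationary point.

| Paper | Algorithm | Noise injected or assumed | Delays | Time |
|---|---|---|---|---|
| Lee et al. [3] | GD | none | none | asymptotic only |
| Du et al. [2] | GD | none | none | $e^{\Omega(d)}$ |
| [4, 5, 6] | GD, SGD | in all directions | none | polynomial |
| Daneshmand et al. [7] | SGD | along negative curvature | none | polynomial |
| [1, 8] | asynchronous methods | isotropic | bounded | polynomial |
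| **Theorem 1** | APSGD | **none** | power-law tail | **polynomial** |
| **Theorem 2** | APSGD | none | bounded | $e^{\Omega(d)}$ |

### 1.1 Our Contribution

- We prove a polynomial-time second-order guarantee for unperturbed constant-step APSGD. To our knowledge it is the first for general objectives, synchronous or asynchronous, that places no lower bound on the gradient noise. The saddles may be exponentially many, may have singular Hessians and may form manifolds.
- We prove a lower bound for every delay law. Together the two bounds characterize the nonincreasing laws for which the total work is polynomial.
- We give a way to analyze escape when all random displacements lie in the span of earlier gradients. This span depends on the trajectory and may be a single line. We show that, for all but a small set of initial points, it cannot keep missing the escape directions.

### 1.2 Related Works

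**Asynchronous SGD:** First-order rates under bounded delays were proved in [9, 10], and unbounded delays are treated in [11, 13]. Methods with optimal first-order time complexity discard very stale gradients [12]. Mitliagkas et al. [14] showed that staleness acts like momentum in expectation. The second-order guarantees in [1, 8] use bounded delays and injected noise.

**Escaping saddle points:** Polynomial bounds with injected or assumed noise appear in [4, 5, 6, 7, 23]. Without such noise, the general results we know are asymptotic, including those for momentum methods and for a one-time perturbation [3, 21, 22]. Our lower bound uses the chain-of-saddles idea of [2], realized by a trigonometric polynomial.

**Tools:** Sorting blocks of iterations into kinds, and comparing two runs through a supermultiplicative fundamental solution, follow [1], which builds on the coupling of [5]. Virtual iterates come from [17], and maximum-volume bases are the barycentric spanners of [16]. Theorem 6 adapts an argument of Katz and Rogers [15] from the Kakeya problem: choose lines semialgebraically, and use that a Jacobian is a polynomial along each line. We need a version with explicit dependence on the dimension. Differentiating the negative-curvature part of the gradient, as we do there, is related to [18].

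**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $e_1,\dots,e_d$ is the standard basis, and $\lambda_{\min}(x)$ is the least eigenvalue of $\nabla^2f(x)$. We write $\mathrm{vol}$ for Lebesgue measure, and $\widetilde O$ hides logarithmic factors. Throughout, $d\ge2$.

## 2 Preliminaries on Asynchronous Parallel SGD with Random Delays

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$. The case $n=1$ gives exact gradients. A delay $\tau\in\{0,1,2,\dots\}$ has law $p_k=P(\tau=k)$ and mean $\bar\tau<\infty$.

> **Algorithm 1: APSGD without perturbation**
>
> **Input:** a random initial point $x_0$, a learning rate $\eta$, a mean batch size $M\ge1$.
>
> **Workers:** In round $s$, a Poisson$(M)$ number of workers read $x_s$. Each independently draws a uniform $i\le n$ and a delay $\tau$, and delivers $\nabla f_i(x_s)$ in round $s+\tau$.
>
> **Master:** In round $t$, set $x_{t+1}=x_t-\eta\cdot(\text{sum of the gradients delivered in round }t)$.

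This is the algorithm of [1] with perturbation radius zero and a Poisson batch in place of a fixed one. On average at most $M(1+\bar\tau)$ workers are busy, and $K$ rounds cost $MK$ gradients. By Poisson thinning,

$$x_{t+1}=x_t-\eta\sum_{s\le t}\sum_{i\le n}N_{s,t,i}\nabla f_i(x_s),\qquad N_{s,t,i}\sim\mathrm{Poisson}(Mp_{t-s}/n),\tag{1}$$

where the counts are independent of each other and of $x_0$. Let $\mathcal F_t$ be generated by $x_0$ and the counts of the rounds before $t$.

## 3 Second-order Convergence Guarantee Without Perturbation

Put $\gamma=\sqrt{\rho\epsilon}$. A *second-order stationary point* has $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(x)\ge-\gamma$. The saddle region is
$$S=\{x:\|\nabla f(x)\|\le\epsilon,\ \lambda_{\min}(x)<-\gamma\}.$$

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $\gamma\le L$.

**Assumption 2.** Each $\nabla f_i$ is $A$-Lipschitz, and $\|\nabla f_i-\nabla f\|\le A$ everywhere.

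**Assumption 3.** If $\mathrm{dist}(x,S)\le\gamma/\rho$, each $\nabla f_i$ extends holomorphically to the complex ball of radius $1/A$ about $x$, with norm at most $A$.

**Assumption 4.** $x_0$ has a density bounded by $A^d$. Almost surely $\|x_0\|\le A$ and $f(x_0)-\inf f\le\Delta$.

Assumption 3 is the only nonstandard one. Any functions satisfying Assumptions 1 and 2 satisfy it, with a polynomially larger $A$, after Gaussian smoothing at an inverse-polynomial scale. With a polynomial batch size, the number of rounds below depends on $A$ only through logarithms.

We use the step size range familiar from first-order theory:
$$h:=\eta M\le\frac1{4L(1+\bar\tau)}.\tag{2}$$
The *size* $\Gamma_0$ of an instance is the largest of $d$, $n$, the numbers $A,L,\rho,\epsilon,\Delta,h$, and the reciprocals of these six.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–4 and (2) hold, let $p_*=\min_{k\le K}p_k>0$, and let $\Gamma=\max(\Gamma_0,K,1/p_*)$. Suppose*
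$$M\ge\Gamma^C,\qquad K\ge\frac{d^C\log^6M}{h}\Big(\frac{\Delta}{\epsilon^2}+\frac1{\sqrt{\rho\epsilon}}\Big).\tag{3}$$
*Then, with probability at least $1-3/M$, one of $x_0,\dots,x_K$ is a second-order stationary point.*

For the lower bound, write $x=(x^1,\dots,x^d)$ and take $n=1$ and
$$f(x)=\frac12\sum_{j=1}^ds_j(1-2s_{j-1}),\qquad s_j=\sin^2x^j,\quad s_0=1.\tag{4}$$
Let $x_0$ be uniform on $[-d^{-3},d^{-3}]^d$.

**Theorem 2.** *For $d\ge600$, this instance satisfies Assumptions 1–4 with $L=5$, $\rho=25$, $\epsilon=1/400$, $\Delta=d$ and $A=d^3$. Take any delay law, any $M,K\ge1$, any $h$ satisfying (2), and an integer $0\le T\le d$. Suppose*
$$K\le\frac1h\exp\Big(\frac{d}{150(1+hT)}\Big)\qquad\text{and}\qquad MK\,P(\tau>T)\le\frac14 .$$
*Then, with probability at least $1/2$, none of $x_0,\dots,x_K$ is a second-order stationary point.*

Call a delay law *efficient* if there is a constant $b$ such that, on every instance satisfying Assumptions 1–4 and (2), some $M,K$ with $MK\le\Gamma_0^b$ give success probability greater than $1/2$.

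**Theorem 3.** *A delay law with finite mean is efficient if $p_k\ge c(k+1)^{-\alpha}$ for some $c,\alpha>0$ and all $k$. If $p_k$ is nonincreasing, this condition is also necessary.*

**Remark 3.1.** On the function (4), with $h$ at the bound (2), the theorems give the following.

- With no delay, or with delays bounded by a constant, $e^{\Omega(d)}$ rounds are needed for every $M$.
- With exponential tails, $e^{\Omega(\sqrt d)}$ gradients are needed. Take $T=\lfloor\sqrt d\rfloor$.
- With $p_k\asymp(k+1)^{-\alpha}$ and $\alpha>2$, polynomially many gradients suffice, and $d^{\alpha-1-o(1)}$ are needed. Take $T=\lfloor d/\log^2d\rfloor$. So the degree of the polynomial must grow with $\alpha$.

**Remark 3.2.** The constant $C$ is large, and we have not optimized it. In particular, $M$ in (3) exceeds $n$. Injected noise remains much cheaper when one is free to add it. Our theorems locate the boundary between polynomial and superpolynomial work for the unmodified algorithm.

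## 4 Convergence Rate of APSGD: Three Kinds of Blocks

In this section and the next we assume the hypotheses of Theorem 1 and describe its proof. Complete proofs are in the supplementary material.

Let $C_0\ge1$ be the absolute constant of Theorem 6 below, and let $C_1=C_0+2$. Set
$$\begin{gathered}\delta=M^{-d^{C_1}},\qquad q=\lceil10\log(1/\delta)\rceil,\qquad\kappa=\frac1{24q},\qquad J=\Big\lceil\frac{20\log M}{h\gamma}\Big\rceil,\\ \omega=\frac{\kappa}{50hJ},\qquad\zeta=\frac\omega\rho,\qquad r=\frac{\gamma}{16\rho\sqrt d},\qquad\epsilon'=\frac{\omega r}2 .\end{gathered}\tag{5}$$
Then $\omega\le\gamma/1000$ and $\epsilon'\le\epsilon$.

A quantity is *moderate* if it is at most $(\Gamma\log M)^{c}$ for an absolute constant $c$ that does not depend on $C$. It is *negligible* if it is at most a moderate quantity times $M^{-1/20}$. Apart from $\delta$, the parameters in (5) and their reciprocals are moderate.

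We choose $C$ last, so large that each of the finitely many moderate expressions in the proof is at most $M^{1/100}$. A negligible quantity is then smaller than the reciprocal of any of them.

Call round $t$ *regular* if $|N_{s,t,i}-Mp_{t-s}/n|\le M^{2/3}$ for all $s\le t$ and all $i$. A regular round $t<K$ delivers at most $2M$ gradients. Write (1) as
$$x_{t+1}=x_t-h(\bar g_t+\xi_t),\qquad g_t=\nabla f(x_t),\qquad\bar g_t=\sum_{k\le t}p_kg_{t-k}.$$

**Lemma 4.** *If $t\le K$ and all rounds before $t$ are regular, then*
$$\sum_{s\le t}\|\bar g_s\|^2\le\sum_{s\le t}\|g_s\|^2\le\frac{10\Delta}h,\qquad\sum_{s<t}\|x_{s+1}-x_s\|^2\le25h\Delta .$$
*For $s\le t$, we have $\|\nabla f_i(x_s)\|\le G:=A+\sqrt{10\Delta/h}$, and $\|x_s\|$ is moderate. For $s<t$, $\|\xi_s\|$ is negligible.*

Near a saddle we need a second measure of progress. The gradients that can arrive in round $t$, padded with a tiny basis, form the set
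$$\mathcal G_t=\{\nabla f_i(x_s):s\le t,\ i\le n\}\cup\{\delta^2e_1,\dots,\delta^2e_d\}.$$
Let $V_t$ be the largest value of $|\det B|$ over $d\times d$ matrices $B$ with columns in $\mathcal G_t$. It is nondecreasing in $t$.

**Definition 1.** A time $t$ is *slow* if $\|g_t\|\le\epsilon'$ and $\|\bar g_t\|\le\epsilon'$. Going forward in time, start a *block* $[t,t+J)$ at each slow time $t\le K-J$ that is not in an earlier block. The block is of

1. the *first kind* if $\max_{s\le J}\|x_{t+s}-x_t\|>\zeta$;
2. the *second kind* if it is not of the first kind and $V_{t+J}>2V_t$;
3. the *third kind* otherwise.

Lemma 4 bounds the number of times that are not slow and the number of blocks of the first kind. Since $\delta^{2d}\le V_t\le G^d$, the whole run has at most $dq$ blocks of the second kind. This budget is shared by all the saddles, so the waiting times add up instead of multiplying as in [2]. It remains to control the third kind.

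**Theorem 5.** *There is a Borel set $X$ with $P(x_0\in X)\le1/M$ and the following property. Suppose a block starts at $t$, all earlier rounds are regular, $x_t\in S$ and $x_0\notin X$. Then*
$$P(\text{all rounds of the block are regular and it is of the third kind}\mid\mathcal F_t)\le9/10 .$$

## 5 Behaviors Near Strict Saddle Points

Theorem 5 rests on three statements.

### 5.1 A Nikodym-Type Inequality

The dangerous points are those where the gradient has almost no component along the most negative curvature. Let $Z$ be the set of $y$ with $\|y\|\le M$ and $\mathrm{dist}(y,S)\le\gamma/(4\rho)$ such that
$$\big\|\nabla f(y)-\big(\nabla^2f(y)-\lambda_{\min}(y)I\big)a\big\|\le\delta\quad\text{for some }a\text{ with }\|a\|\le r.\tag{6}$$
The set $Z$ is thin. This alone is not enough, since gradient descent can map the whole initial distribution into a thin set. We show that few points lie on a segment that meets $Z$ in a noticeable fraction of its length.

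**Theorem 6.** *There are an absolute constant $C_0$ and a Borel set $X$ with $\mathrm{vol}(X)\le M^{d^{C_0}}\delta$ such that, for all $x\notin X$ and all $u\in\mathbb R^d$,*
$$\mathrm{vol}\{\beta\in[0,1]:x+\beta u\in Z\}<M^{-3d}.$$

This is the set $X$ of Theorem 5. Since the bound holds for all $u$ at once, the direction may depend on the trajectory in any way.

### 5.2 From Integer Counts to Real Shifts

Changing the counts in one round moves the iterate along a lattice. The next lemma lets us treat these moves as continuous. Put $\ell=\lceil M^{1/8}\rceil$.

**Lemma 7.** *Let $N=(N_j)_{j\in I}$, $|I|\le d$, be independent Poisson variables with means in $[M^{0.9},M]$. Let $U$ be independent of $N$ and uniform on $[0,1]^I$. Let $F:\mathbb R^I\to\mathbb R^d$ be continuous, let $\mathcal D\subset\mathbb Z^I$, and let $b_0$ be moderate. Suppose that for every $m\in\mathcal D$:*

- *$\|F(m)\|_\infty\le b_0$;*
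- *$F$ extends holomorphically to the polydisc of radius $10\ell$ about $m$, with $\|F\|_\infty\le\delta^{-3}$ there.*

*Then, outside an event of negligible probability, $N\in\mathcal D$ implies*
$$\|F(N+U)\|_\infty\le b_0+d\qquad\text{and}\qquad\|\partial_jF(N+U)\|_\infty\le1\ \text{ for all }j\in I.$$

### 5.3 Exponential Instability of the Delayed Dynamics

Define the fundamental solution by $\phi_0(\lambda)=1$ and
$$\phi_{s+1}(\lambda)=\phi_s(\lambda)-h\lambda\sum_{k\le s}p_k\phi_{s-k}(\lambda).$$

**Lemma 8.** *Let $\gamma_1\in[\gamma/2,L]$ and $\psi_s=\phi_s(-\gamma_1)$.*

*(a) We have $\psi_s\le\psi_{s+1}\le2\psi_s$, $\ \psi_s\psi_{s'}\le\psi_{s+s'}$ and $\psi_{J-1}\ge M$.*

*(b) For $\lambda\in[-\gamma_1,L]$, we have $|\phi_s(\lambda)|\le\max(2,\psi_s)$.*

*(c) Let $H$ be real symmetric with spectrum in $[-\gamma_1,L]$, and let $s_1\le J$. Suppose the vectors $D_s\in\mathbb C^d$ satisfy, for $s<s_1$,*
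$$\Big\|D_{s+1}-D_s+hH\sum_{k\le s}p_kD_{s-k}\Big\|\le8h\omega\max_{u\le s}\|D_u\|.\tag{7}$$
*Then $\|D_s-\phi_s(H)D_0\|\le\kappa\psi_s\|D_0\|$ for all $s\le s_1$.*

*Proof sketch of Theorem 5.* Let $B$ attain $V_t$ and let $E=B[-1,1]^d$. The fluctuations of the counts spread $x_{t+1}$ over a translate of a small multiple of $E$. Since $x_{t+1}-x_0$ is a sum of old gradients, $x_0$ lies in a polynomially larger multiple of the same body. By Theorem 6, the possible values of $x_{t+1}$ cannot all lie in $Z$.

If the block is usually of the third kind, then $E$ is invariant under the Hessian up to a polynomial factor. Together with a point outside $Z$, this gives a vector of $E$ along the most negative curvature, of length at least $M^{-3d}\delta$. Shifting the counts along this vector and applying Lemma 8 produces a vector of $E$ that is twice as long and almost as well aligned. After $q$ repetitions we exceed the diameter of $E$, a contradiction. Section G gives the full argument.

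## 6 Conclusion

Unperturbed APSGD finds second-order stationary points with polynomial work when its delays have a power-law tail. Among nonincreasing laws with finite mean, it does so only then. The gradients responsible are the very stale ones that bounded-delay analyses exclude. We do not know the optimal exponents, or whether Assumption 3 can be removed.

# Supplementary Material

## A Some Useful Lemmas

The first lemma collects standard facts about the Poisson law.

**Lemma 9.** *Let $N$ be Poisson with mean $\mu\le M$. Then $P(|N-\mu|>M^{2/3})\le2e^{-M^{1/3}/4}$. The mass function of $N$ is unimodal and at most $\mu^{-1/2}$. Hence, if $U$ is independent and uniform on $[0,1]$, the laws of $N+U$ and $N+U+b$ are within $|b|\mu^{-1/2}$ in total variation.*

**Lemma 10.** *(a) There is an absolute constant $c$ such that the following holds for all $m,D\ge2$. Suppose a set is defined by a first-order formula over the reals with two quantifier blocks, at most $m$ variables in total, and at most $m$ polynomials of degree at most $D$. Then it has at most $D^{m^c}$ connected components.*

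*(b) A semialgebraic map on a set $Y\subset\mathbb R^d$ is $C^1$ on some open set $Y'\subset Y$ with $\mathrm{vol}(Y\setminus Y')=0$.*

Part (a) is block quantifier elimination [19, Chapter 14] followed by the bound on the number of connected components of sign conditions [19, Chapter 7]. Part (b) follows from the stratification of semialgebraic sets [20, Chapter 9].

**Lemma 11.** *Suppose $x_{s+1}=x_s-h(\sum_{k\le s}p_kg_{s-k}+\xi_s)$ for arbitrary vectors $g_s,\xi_s$. Put*
$$u_s=x_s-h\sum_{j=1}^sP(\tau\ge j)\,g_{s-j}.$$
*Then $u_0=x_0$ and $u_{s+1}=u_s-h(g_s+\xi_s)$. The weights $P(\tau\ge j)$, $j\ge1$, sum to $\bar\tau$.*

**Proof.** Subtract consecutive terms and use $p_j+P(\tau\ge j+1)=P(\tau\ge j)$. ∎

## B Proof of Theorem 1

By Lemma 9, all rounds before $K$ are regular except with probability $2nK^2e^{-M^{1/3}/4}\le1/M$. Let $\mathcal E$ be the event that they are all regular, that $x_0\notin X$, and that none of $x_0,\dots,x_K$ is second-order stationary. It suffices to show $P(\mathcal E)\le1/M$.

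On $\mathcal E$ every slow iterate lies in $S$, and Lemma 4 gives three bounds.

- At most $20\Delta/(h\epsilon'^2)$ times are not slow.
- A block of the first kind contributes at least $\zeta^2/J$ to $\sum\|x_{s+1}-x_s\|^2$. So there are at most $25h\Delta J/\zeta^2$ of them.
- There are at most $d\log_2(G/\delta^2)\le dq$ blocks of the second kind.

Let $R$ be the least integer greater than $20(25h\Delta J/\zeta^2+dq)$. By (5), $hJ=O(\gamma^{-1}\log M)$ and $1/\omega=O(\gamma^{-1}d^{C_1}\log^2M)$. Therefore
$$\frac{20\Delta}{h\epsilon'^2}+RJ=O\Big(\frac{d^{2C_1+1}\log^6M}{h}\Big(\frac\Delta{\epsilon^2}+\frac1\gamma\Big)\Big).$$
For large $C$ this is at most $K$. So on $\mathcal E$ there are at least $R$ blocks.

Put $Y_k=0$ if the $k$-th block exists, satisfies the hypotheses of Theorem 5, has only regular rounds, and is of the third kind. Put $Y_k=1$ otherwise. Blocks start at stopping times, so Theorem 5 gives $P(Y_k=1\mid Y_1,\dots,Y_{k-1})\ge1/10$.

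On $\mathcal E$ we have $\sum_{k\le R}Y_k<R/20$. By the Azuma–Hoeffding inequality this has probability at most $e^{-R/200}\le1/M$. ∎

## C Proof of Lemma 4

Define $u_0,\dots,u_t$ by Lemma 11. For this proof only, put $\xi_t=0$ and $u_{t+1}=u_t-hg_t$. Use smoothness, $hL\le1/4$, and $\langle a,v\rangle\ge\frac12\|v\|^2-\frac12\|a-v\|^2$ with $a=\nabla f(u_s)$ and $v=g_s+\xi_s$. This gives
$$\begin{aligned}f(u_{s+1})-f(u_s)&\le-\tfrac{3h}8\|g_s+\xi_s\|^2+hL^2\|u_s-x_s\|^2+h\|\xi_s\|^2\\&\le-\tfrac{3h}{16}\|g_s\|^2+hL^2\|u_s-x_s\|^2+2h\|\xi_s\|^2 .\end{aligned}$$
Let $\Sigma=\sum_{s\le t}\|g_s\|^2$. By Young's convolution inequality and (2),
$$L^2\sum_{s\le t}\|u_s-x_s\|^2\le(hL\bar\tau)^2\Sigma\le\Sigma/16.$$
Summing over $s$ gives $h\Sigma/8\le\Delta+2h\sum_{s<t}\|\xi_s\|^2$.

Regularity gives $\|\xi_s\|\le nKM^{-1/3}(A+\sqrt\Sigma)$. So $\sum\|\xi_s\|^2$ is at most a negligible multiple of $A^2+\Sigma$. Hence $\Sigma\le10\Delta/h$, and each $\|\xi_s\|$ is negligible.

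Young's inequality also gives $\sum\|\bar g_s\|^2\le\Sigma$. The other claims follow from $x_{s+1}-x_s=-h(\bar g_s+\xi_s)$ and Assumptions 2 and 4. ∎

## D Proof of Theorem 6

**Step 1: a semialgebraic cover.** At most $M^{3d}$ closed grid cubes $Q$ of side $1/M$ meet $Z$. On each of them $\lambda_{\min}\le-\gamma/2$.

Let $f_Q$ be the Taylor polynomial of $f$ of degree $q$ at a point of $Q\cap Z$. By Assumption 3 and Cauchy's estimates, the gradients and Hessians of $f$ and $f_Q$ differ on $Q$ by at most $2AM(2A\sqrt d/M)^q\le\delta^2$.

Let $Z_Q$ be the set of $y\in Q$ satisfying (6) for $f_Q$, with $2\delta$ in place of $\delta$. It is compact and contains $Z\cap Q$, and its points satisfy (6) for $f$ with $3\delta$. A point $y\in Q$ lies in $Z_Q$ exactly when there are vectors $a,v$, a number $\lambda$ and a $d\times d$ matrix $R$ with
$$\|a\|\le r,\quad\|v\|=1,\quad Rv=0,\quad\nabla^2f_Q(y)-\lambda I=R^\top R,\quad\|\nabla f_Q(y)-R^\top Ra\|\le2\delta .$$
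This is an existential formula with $O(d^2)$ variables and polynomials, of degree at most $2q\le M$.

**Step 2: $\mathrm{vol}(Z_Q)\le\delta$.** Let $y\in Z_Q$, let $v$ be a unit eigenvector for $\lambda_{\min}(y)$, and choose $j$ with $|v_j|\ge d^{-1/2}$. Suppose $y'=y\pm se_j\in Z_Q$ with $s\ge0$. Then
$$\|(\nabla^2f(y')-\lambda_{\min}(y')I)v\|\le2\rho s.$$
So (6) gives $|\langle v,\nabla f(y)\rangle|\le3\delta$ and $|\langle v,\nabla f(y')\rangle|\le3\delta+2\rho rs$. On the other hand,
$$|\langle v,\nabla f(y')-\nabla f(y)\rangle|\ge\frac{\gamma s}{2\sqrt d}-\frac{\rho s^2}2 .$$
Since $2\rho r=\gamma/(8\sqrt d)$ and $s\le1/M$, we get $s\le24\sqrt d\,\delta/\gamma$.

Thus the points of $Z_Q$ for which the index $j$ can be chosen meet each line parallel to $e_j$ in a set of at most this diameter. By Fubini's theorem, $\mathrm{vol}(Z_Q)\le24d^{3/2}\gamma^{-1}\delta M^{1-d}\le\delta$.

**Step 3: lines through $d+1$ thin sets.** Put $\vartheta=M^{-3d}$ and $\varsigma=\vartheta/(4d)$. Call $\beta=(\beta_0,\dots,\beta_d)\in[0,1]^{d+1}$ *separated* if its entries differ pairwise by at least $\varsigma$. Fix a separated $\beta$ and cubes $Q_0,\dots,Q_d$. The set
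$$\mathcal L=\{(x,u):x+\beta_ju\in Z_{Q_j}\text{ for }j=0,\dots,d\}$$
is compact and semialgebraic. Let $Y$ be its projection to the $x$ variable.

For $x\in Y$, let $u(x)$ be the lexicographically least $u$ with $(x,u)\in\mathcal L$, and put $F_j(x)=x+\beta_ju(x)$. The fibre $F_j^{-1}(y)$ is defined by
$$\exists u\ \big[(x,u)\in\mathcal L,\ \ x+\beta_ju=y,\ \ \forall u'\,\big((x,u')\in\mathcal L\Rightarrow u\le_{\rm lex}u'\big)\big].$$
In prenex form this has two quantifier blocks, and $O(d^3)$ variables and polynomials of degree at most $M$. By Lemma 10(a), each fibre has at most $\mathcal N=M^{d^{c_1}}$ components, where $c_1$ is absolute.

By Lemma 10(b), $u(\cdot)$ is $C^1$ on an open set $Y'$ of full measure in $Y$. For $x\in Y'$, the polynomial $b\mapsto\det(I+b\,Du(x))$ has degree at most $d$ and equals $1$ at $b=0$. The Lagrange basis polynomials for the nodes $\beta_j$ have modulus at most $\varsigma^{-d}$ at $0$. So for some $j$,
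$$|\det DF_j(x)|\ge\varsigma^d/(d+1).$$

Let $Y_j\subset Y'$ be the set where this holds for $j$. By the inverse function theorem, each point of $Y_j$ is isolated in its fibre. So $F_j$ is at most $\mathcal N$-to-one on $Y_j$, and it maps $Y_j$ into $Z_{Q_j}$. The area formula and Step 2 give
$$\mathrm{vol}(Y)\le(d+1)^2\varsigma^{-d}\mathcal N\delta .$$

**Step 4: averaging over $\beta$.** Let $Y_\beta$ be the union of the sets $Y$ over the at most $M^{3d(d+1)}$ choices of cubes. Define
$$X=\big\{x:\mathrm{vol}\{\beta\text{ separated}:x\in Y_\beta\}\ge(\vartheta/2)^{d+1}\big\}.$$
The pairs $(x,\beta)$ with $\beta$ separated and $x\in Y_\beta$ form a compact set, so $X$ is Borel. By Fubini's theorem and Markov's inequality,
$$\mathrm{vol}(X)\le(2/\vartheta)^{d+1}M^{3d(d+1)}(d+1)^2\varsigma^{-d}\mathcal N\delta\le M^{d^{C_0}}\delta .$$
The constant $C_0$ does not depend on $C_1$, because the degree entered only through $2q\le M$.

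Finally, suppose $\Theta=\{b\in[0,1]:x+bu\in Z\}$ has measure at least $\vartheta$ for some $u$. Choose $\beta_0,\dots,\beta_d\in\Theta$ in turn, each at distance at least $\varsigma$ from the earlier ones. Each choice ranges over a set of measure at least $\vartheta-2d\varsigma=\vartheta/2$. Hence $x\in X$. ∎

## E Proof of Lemma 7

Fix $j\in I$, a component of $F$, and real values of the other coordinates. This gives a function $\varphi$ of one real variable. Fix $0\le b\le b_0+d$. Call an integer $k$ *bad* if

- the corresponding point of $\mathbb R^I$ is within sup-distance $1$ of $\mathcal D$,
- $|\varphi(k)|\le b$, and
- $|\varphi'|>1$ somewhere on $[k,k+1]$.

We first show that $N_j$ is bad with negligible probability.

Split $\mathbb Z$ into runs of $\ell$ consecutive integers. Suppose a run contains a bad integer $k_0$. Then $\varphi$ is holomorphic and bounded by $\delta^{-3}$ on the disc of radius $8\ell$ about $k_0$. Let $\pi$ be its Taylor polynomial of degree $q$ at $k_0$. On $[k_0-\ell,k_0+\ell]$, both $|\varphi-\pi|$ and $|\varphi'-\pi'|$ are at most $\delta^{-3}\sum_{i>q}i8^{-i}\le1/4$.

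Let $k$ be a bad integer in this run. At the first point of $[k,k+1]$ where $|\varphi'|\ge1$, we have $|\varphi|\le b+1$. So $[k,k+1]$ meets the set
$$\{|\pi|\le b+2,\ |\pi'|\ge1/2\}.$$
This set is a union of at most $4q$ intervals. Its length is at most $4q(b+2)$, because a nonconstant $\pi$ takes each value at most $q$ times. Hence the run has at most $4q(b+4)$ bad integers.

By unimodality, the maxima of the mass function of $N_j$ over the runs sum to at most $1/\ell+3M^{-0.45}\le4/\ell$. So $P(N_j\text{ is bad})\le16q(b+4)/\ell$, which is negligible.

Now pass from $N$ to $N+U$ one coordinate at a time, with thresholds $b=b_0,b_0+1,\dots$. At each step the other coordinates are independent of the current $N_j$, so the bound above applies. Suppose $N\in\mathcal D$ and no bad integer occurs. Then each step raises $\|F\|_\infty$ by at most $1$, and the partial derivative in the last coordinate is at most $1$ at $N+U$.

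Use one ordering ending in $j$ for each $j\in I$. A union bound over at most $d^3$ events finishes the proof. ∎

## F Proof of Lemma 8

**(a)** The recursion for $\psi$ has nonnegative coefficients. So $\psi$ is nondecreasing and $\psi_{s+1}\le(1+h\gamma_1)\psi_s$. Dropping nonnegative terms gives
$$\psi_{s+s'+1}\ge\psi_{s+s'}+h\gamma_1\sum_{k\le s'}p_k\psi_{s+s'-k},$$
and induction on $s'$ yields $\psi_{s+s'}\ge\psi_s\psi_{s'}$.

Next, $\psi_{s-k}\ge(1+h\gamma_1)^{-k}\psi_s\ge(1-kh\gamma_1)\psi_s$. For $s\ge2\bar\tau$, Markov's inequality and (2) give
$$\sum_{k\le s}p_k(1-kh\gamma_1)\ge\tfrac12-\tfrac14 .$$
So $\psi_{s+1}\ge(1+h\gamma/8)\psi_s$ for such $s$. Therefore $\log\psi_{J-1}\ge(J-2-2\bar\tau)h\gamma/9\ge\log M$.

**(b)** For $\lambda\in[-\gamma_1,0]$, induction gives $1\le\phi_s(\lambda)\le\psi_s$. For $\lambda\in[0,L]$, apply Lemma 11 with $g_s=\lambda\phi_s$ and $\xi_s=0$:
$$u_{s+1}=(1-h\lambda)u_s+h\lambda(u_s-\phi_s),\qquad|u_s-\phi_s|\le\tfrac14\max_{k<s}|\phi_k|.$$
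Induction gives $|u_s|\le1$ and $|\phi_s|\le2$.

**(c)** Let $E_s$ be the vector inside the norm on the left of (7). By linearity,
$$D_s=\phi_s(H)D_0+\sum_{u<s}\phi_{s-1-u}(H)E_u .$$
By (b), $\|\phi_s(H)\|\le2\psi_s$. If the claim holds for all $u<s$, then $\|D_u\|\le3\psi_u\|D_0\|$ for these $u$. By (a), the sum has norm at most
$$48h\omega\sum_{u<s}\psi_{s-1-u}\psi_u\|D_0\|\le48h\omega J\psi_s\|D_0\|\le\kappa\psi_s\|D_0\|.\qquad∎$$

## G Proof of Theorem 5

Take $X$ from Theorem 6. Then $P(x_0\in X)\le A^dM^{d^{C_0}}\delta\le1/M$.

Let $B=[b_1,\dots,b_d]$ attain $V_t$, with ties broken by a fixed rule, and put $\|v\|_B=\|B^{-1}v\|_\infty$. By Cramer's rule, every element of $\mathcal G_t$ has $B$-norm at most $1$. In particular,
$$\|v\|_B\le\sqrt d\,\delta^{-2}\|v\|\qquad\text{for all }v\in\mathbb C^d.\tag{8}$$
Also $\|b_j\|\le G$ by Lemma 4.

Let $I$ index the columns that are gradients, say $b_j=\nabla f_{i_j}(x_{s_j})$. The other columns have norm $\delta^2$. The labels $(s_j,i_j)$ are distinct because $B$ is invertible. So the counts $N_j=N_{s_j,t,i_j}$, $j\in I$, are independent Poisson variables, with means in $[Mp_*/n,M]\subset[M^{0.9},M]$.

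Condition on $\mathcal F_t$ and on all other counts of the block. Regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^d$. Then, for a fixed vector $y_*$,
$$x_{t+1}=y(N),\qquad\text{where }y(z)=y_*-\eta Bz.$$
Let $\mathcal D$ be the set of values of $N$ for which the block is regular and of the third kind. We assume $P(N\in\mathcal D)>9/10$ and derive a contradiction.

For $N\in\mathcal D$, every element of $\mathcal G_{t+J}$ has $B$-norm at most $2$. Otherwise, exchanging one column of $B$ would more than double the determinant. So for $N\in\mathcal D$ and $s\le J$,
$$\|x_{t+s}-x_t\|\le\zeta,\qquad\|\nabla f(x_{t+1})\|_B\le2,\qquad\|x_{t+s}-x_t\|_B\le4hJ.\tag{9}$$

**Step 1: a point outside $Z$.** Fix $u'\in[0,1]^{I^c}$ and consider $F(z)=B^{-1}\nabla f(y(z+u'))$ on $\mathbb R^I$. By (8) and (9), $\|F(m)\|_\infty\le2+dL\eta\le3$ for $m\in\mathcal D$.

On the polydisc of radius $10\ell$ about $m$, the point $y(z+u')$ is at negligible distance from $y(m)$, which is within $\zeta$ of $S$. By Assumption 3 and (8), $F$ is holomorphic and bounded by $\delta^{-3}$ there. So Lemma 7 applies with $b_0=3$.

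Let $W$ be the set of $z\in\mathcal D+[0,1]^d$ such that
$$\|\nabla f(y(z))\|_B\le3+d,\qquad\eta\|\nabla^2f(y(z))b_j\|_B\le1\ \text{ for all }j\le d.\tag{10}$$
For $j\notin I$ the second condition is automatic, by (8). Take $u'$ uniform and independent. By Lemma 7, $N+U+u'$ lies in $W$ with probability at least $1/2$. Its density is at most $1$, so $\mathrm{vol}(W)\ge1/2$.

For $z\in W$ we have $\|y(z)\|\le M$ and $\|y(z)-x_t\|\le2\zeta\le\gamma/(4\rho)$. Since $t$ is slow and round $t$ is regular on $\mathcal D$,
$$\|\nabla f(y(z))\|\le\|g_t\|+L\big(h\|\bar g_t\|+h\|\xi_t\|+\eta dG\big)\le2\epsilon'.\tag{11}$$

Define $z_0$ by $y(z_0)=x_0$. For $m\in\mathcal D$, the vector $x_0-y(m)$ is $\eta$ times a sum of at most $2MK$ elements of $\mathcal G_t$. So $\|m-z_0\|_\infty\le2MK$, and $W$ lies in the ball of radius $M^2$ about $z_0$.

The unit sphere has area less than $34$ in every dimension. Polar coordinates about $z_0$ therefore give a unit vector $e$ with
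$$\mathrm{vol}\{\beta\in[0,1]:z_0+\beta M^2e\in W\}\ge M^{-3d}.$$
The affine map $y$ sends this segment to a segment starting at $x_0\notin X$. By Theorem 6, some $z\in W$ has $y^\circ:=y(z)\notin Z$. The other conditions defining $Z$ hold at $y^\circ$, so (6) fails there.

**Step 2: a vector along the negative curvature.** Let $H^\circ=\nabla^2f(y^\circ)$ and $g=\nabla f(y^\circ)$. The least eigenvalue of $H^\circ$ is $-\gamma_1$, with $\gamma_1\in[\gamma/2,L]$.

Let $g'$ be the projection of $g$ onto the eigenspaces with eigenvalue at most $-\gamma_1+\omega$. By (11), $g-g'=(H^\circ+\gamma_1I)a$ for some $a$ with $\|a\|\le2\epsilon'/\omega=r$. Since (6) fails, $\|g'\|>\delta$.

Let $\Pi$ be the projection onto the eigenspaces with eigenvalue at most $-\gamma_1+2\omega$. Put
$$w_0=\prod_{\lambda>-\gamma_1+2\omega}(H^\circ-\lambda I)\,g,$$
where $\lambda$ runs over the distinct eigenvalues of $H^\circ$. Then $\Pi w_0=w_0$. On the eigenspaces that carry $g'$, each factor has modulus at least $\omega\ge1/M$, so $\|w_0\|\ge M^{-d}\delta$. By (10), $\|H^\circ v\|_B\le(d/\eta)\|v\|_B$ for all $v$. Hence
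$$\|w_0\|_B\le(d/\eta+L)^d(3+d)\le M^{2d}.$$

For $\sigma\in[0,1]$ define the nonincreasing function
$$\theta(\sigma)=\max\{\|w\|:\|w\|_B\le1,\ \|\Pi w\|\ge\sigma\|w\|\}.$$
We have shown that
$$M^{-3d}\delta\le\theta(1)\le\theta(\sigma)\le dG\le M.\tag{12}$$

**Step 3: comparing two runs.** Let $\Phi_s(y)$ be the value of $x_{t+1+s}$ when $x_{t+1}$ is replaced by $y$, while the earlier iterates and the later counts stay fixed. Obtain $H$ from $H^\circ$ by replacing its eigenvalues on the range of $\Pi$ with $-\gamma_1$. Then $\|H-H^\circ\|\le2\omega$.

Let $\Omega\subset\mathbb C^d$ be the open $M^{-1/10}$-neighbourhood of the real ball of radius $\zeta$ about $x_t$. It is convex. The local extensions in Assumption 3 agree on overlaps, so each $\nabla f_i$ is holomorphic on $\Omega$. By Cauchy's estimates, its first two derivatives are moderate there. On the real ball, $\|\nabla^2f-H\|\le3\rho\zeta+2\omega=5\omega$. So $\|\nabla^2f-H\|\le6\omega$ on $\Omega$.

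Consider $D_s=\Phi_s(y')-\Phi_s(y)$ for two runs that have stayed in $\Omega$. When we subtract their recursions (1), the gradients read up to time $t$ cancel. The later rounds of the block are regular, because $\mathcal D$ is nonempty.

Replacing the counts by their means changes the increment of $D_s$ by a negligible multiple of $h\max_{u\le s}\|D_u\|$. Replacing each difference of values of $\nabla f$ by $HD_{s-k}$ then changes it by at most $6h\omega\max_{u\le s}\|D_u\|$. So (7) holds as long as both runs stay in $\Omega$.

Let $s_*$ be the first index with $\Lambda:=\psi_{s_*}\ge M^{-1/4}/\eta$. This threshold equals $M^{3/4}/h$ and lies in $[2,M]$. By Lemma 8(a),
$$s_*\le J-1,\qquad M^{-1/4}\le\eta\Lambda\le2M^{-1/4}.$$

Let $m\in\mathcal D$, and let $z\in\mathbb C^I$ satisfy $\|z-m\|_\infty\le10\ell$. By (9), the run from $y(m)$ stays in the real ball. By Lemma 8 and induction on $s\le s_*$, the run from $y(z)$ stays within
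$$3\Lambda\cdot10\ell\eta dG<M^{-1/10}$$
of it, and hence in $\Omega$.

So $\widetilde F(z)=B^{-1}(\Phi_{s_*}(y(z))-x_t)$ is holomorphic on this polydisc, and it is bounded by $\delta^{-3}$ there by (8). By (9), Lemma 7 applies with $b_0=4hJ$.

Let $W'\subset\mathbb R^I$ be the set of $z$ whose run stays in $\Omega$ up to $s_*$ and has $\|\widetilde F(z)\|_\infty\le4hJ+d$. Then $P(N+U\in W')\ge4/5$.

For $c\in[-1,1]^I$, Lemma 9 shows that a shift by $M^{1/3}c$ changes the law of $N+U$ by at most $dM^{1/3-0.45}$, which is negligible. Therefore
$$\text{for every }c\in[-1,1]^I\text{ there is }z\in W'\text{ with }z+M^{1/3}c\in W'.\tag{13}$$

**Step 4: doubling.** Let $\sigma\in[3/4,1]$ and let $w$ attain $\theta(\sigma)$. Let $c$ be $B^{-1}w$ with its coordinates outside $I$ set to zero. By (12),
$$\|Bc-w\|\le d\delta^2\le\kappa\|w\|.$$

Take the two runs given by (13), so that $D_0=-\eta M^{1/3}Bc$. Put
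$$w_1=-\frac{D_{s_*}}{\eta\Lambda M^{1/3}},\qquad\mathcal T=\frac{\phi_{s_*}(H)}{\Lambda}.$$
Since both points lie in $W'$,
$$\|w_1\|_B\le2(4hJ+d)M^{-1/12}\le\tfrac14 .$$

We have $\Pi\mathcal T=\Pi$, and $\|\mathcal T\|\le1$ by Lemma 8(b). Lemma 8(c) gives
$$\|w_1-\mathcal Tw\|\le\kappa\|Bc\|+\|Bc-w\|\le3\kappa\|w\|.$$
Hence $\|w_1\|\le(1+3\kappa)\|w\|$ and $\|\Pi w_1\|\ge(\sigma-3\kappa)\|w\|$. It follows that $\|\Pi w_1\|\ge(\sigma-6\kappa)\|w_1\|$ and $\|w_1\|\ge\|w\|/2$. The vector $4w_1$ thus shows that
$$\theta(\sigma-6\kappa)\ge2\theta(\sigma).$$

Since $6\kappa q=1/4$, we can apply this $q$ times starting from $\sigma=1$. We get
$$\theta(3/4)\ge2^qM^{-3d}\delta\ge M^{-3d}\delta^{-5}>M,$$
which contradicts (12). So $P(N\in\mathcal D)\le9/10$. Averaging over the other counts proves the theorem. ∎

## H Proofs of Theorems 2 and 3

### H.1 Proof of Theorem 2

**The function.** Put $s_{d+1}=0$ and $c_j=1-2s_{j-1}-2s_{j+1}$. Then
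$$\partial_jf=\tfrac12c_j\sin2x^j,\qquad\partial_j^2f=c_j\cos2x^j,\qquad\partial_j\partial_{j+1}f=-\sin2x^j\sin2x^{j+1}.$$
The other second derivatives vanish, so the absolute row sums of the Hessian are at most $5$.

Along a unit vector $v$, the third derivative of $s_j/2$ is at most $2|v_j|^3$ in modulus. That of $s_js_{j-1}$ is at most $10(|v_j|^3+|v_{j-1}|^3)$, with $v_0=0$. So the Hessian is $22$-Lipschitz. Also $|f|\le d/2$, and $f$ is a trigonometric polynomial. Assumptions 1–4 follow, with $\gamma=1/4$.

At a second-order stationary point, $s_j\ge3/4$ for all $j$. Otherwise take the first $j$ with $s_j<3/4$. Then $c_j\le-1/2$ and $\cos2x^j>-1/2$. If $\cos2x^j\le1/2$, then $|\partial_jf|\ge\sqrt3/8>\epsilon$. If $\cos2x^j>1/2$, then $\partial_j^2f<-1/4$. Both are impossible. So it suffices to show that $|x_t^d|\le1/4$ for all $t\le K$.

Write $\partial_jf(x)=a_j(x)x^j$, where $a_j=c_j\sin(2x^j)/(2x^j)$. Then $|a_j|\le3$ everywhere. If $j\ge2$ and the coordinates with indices $j-1,j,j+1$ that exist have modulus at most $1/4$, then $a_j\in[1/2,1]$.

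**Truncation.** With probability at least $3/4$, no worker that reads before round $K$ has delay greater than $T$. Deleting all such workers gives Algorithm 1 with the law conditioned on $\tau\le T$. This multiplies $M$ and $h$ by $P(\tau\le T)\ge3/4$, and it preserves (2) and the bound on $K$. So we may assume $\tau\le T$ and $M\ge3/4$, provided we prove the conclusion with probability $3/4$.

Put $r_0=d^{-3}$ and
$$\mu=\frac h{25(1+hT)},\qquad t_0=0,\qquad t_j=t_{j-1}+\Big\lceil\frac{1+\mu t_{j-1}}{3h}\Big\rceil .$$
With $\nu=\mu/(3h)$, induction gives $1+\mu t_j\ge(1+\nu)^j$. Therefore
$$t_d\ge\frac1{3h}\sum_{j<d}(1+\nu)^j\ge\frac{(1+\nu)^{d-3}}h\ge\frac{e^{\nu d/2}}h\ge K.$$

**One coordinate.** Fix $j$. Let $a_s$ be $a_j(x_s)$ projected onto $[1/2,1]$ when $s<t_{j-1}$, and let $a_s=a_j(x_s)$ afterwards. Define an auxiliary process by $y_0=x_0^j$ and
$$y_{t+1}=y_t-\eta\sum_{s\le t}N_{s,t,1}\,a_sy_s.$$
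Apply Lemma 11 with $g_s=a_sy_s$. Given $\mathcal F_t$, the error $\xi_t$ has mean zero and variance $M^{-1}\sum_kp_kg_{t-k}^2$.

Write $\|\cdot\|_{L^2}$ for the root mean square, and put $m_t=r_0e^{-\mu t}$. We claim that, for $t\le t_{j-1}$,
$$\|u_t\|_{L^2}\le m_t,\qquad\|y_t\|_{L^2}\le1.1\,m_t.$$
Suppose the first bound holds at time $t$ and the second holds at all earlier times. Since $\mu T\le1/25$, we have $\|y_s\|_{L^2}\le1.2m_t$ for $t-T\le s<t$. So
$$\|u_t-y_t\|_{L^2}\le1.2h\bar\tau m_t\le0.06m_t,$$
which gives the second bound at time $t$.

If $t<t_{j-1}$, use the identity $u_{t+1}=(1-ha_t)u_t+ha_t(u_t-y_t)-h\xi_t$ and $h\le1/20$. They give
$$\|u_{t+1}\|_{L^2}^2\le\big((1-0.44h)^2+2h^2\big)m_t^2\le(1-0.7h)m_t^2\le m_{t+1}^2 .$$
This proves the claim. It follows that
$$\sum_{t<t_{j-1}}\mathbb E|y_{t+1}-y_t|\le1.2h\sum_{t\ge0}m_t\le31r_0(1+hT).$$

For $t\ge t_{j-1}$ put $m_t'=1.2\,m_{t_{j-1}}(1+3h)^{t-t_{j-1}}$. Since $|a_s|\le3$, induction gives $\mathbb E|y_s|\le m'_t$ for $t-T\le s\le t$, and
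$$\mathbb E|y_{t+1}-y_t|\le3hm'_t=m'_{t+1}-m'_t.$$
Up to time $t_j$, these increments sum to at most $m'_{t_j}\le1.2r_0e^{1+3h}\le4r_0$. Altogether,
$$\mathbb E\max_{t\le t_j}|y_t|\le36r_0(1+hT)\le36/d^2 .$$

**All coordinates.** Write $y^j$ for the auxiliary process of coordinate $j$. By Markov's inequality, with probability at least $1-144/d\ge3/4$, we have $|y_t^j|\le1/4$ for all $j$ and all $t\le t_j$.

On this event, induction on $t$ shows that $x_t^j=y_t^j$ whenever $t\le t_j$. Indeed, let $s<t_{j-1}$, which forces $j\ge2$, and suppose the identities hold up to time $s$. Then the coordinates $j-1,j,j+1$ of $x_s$ have modulus at most $1/4$, so the projection in the definition of $a_s$ changes nothing.

In particular, $|x_t^d|\le1/4$ for all $t\le K$. ∎

### H.2 Proof of Theorem 3

**Sufficiency.** Take $M=\Gamma_0^b$, and let $K$ be the least integer allowed by (3). For large $b$,
$$K\le\Gamma_0^{C+6}(b\log\Gamma_0)^6,\qquad1/p_*\le(K+1)^\alpha/c.$$
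So $\log\Gamma\le c'\log b\cdot\log\Gamma_0$, where $c'$ depends only on $c$ and $\alpha$. For a large enough $b=b(c,\alpha)$ we have $M\ge\Gamma^C$ and $3/M<1/2$. Theorem 1 applies, and $MK\le\Gamma_0^{2b}$.

**Necessity.** Suppose the law is efficient with exponent $b$. For a large integer $T$, take the instance of Theorem 2 with $d=T^2$ and $h=1/(20(1+\bar\tau))$. Its size is $\Gamma_0=T^6$. So some $M,K$ with $MK\le T^{6b}$ succeed with probability greater than $1/2$. Here $K\ge1$, because $x_0$ is not second-order stationary.

For large $T$ the first condition of Theorem 2 holds, so the second must fail. Thus $P(\tau>T)>T^{-6b}/4$, and in particular $\bar\tau>0$.

By Markov's inequality, $P(\tau>8\bar\tau T^{6b})\le T^{-6b}/8$. So the integers in $(T,8\bar\tau T^{6b}]$ carry mass at least $T^{-6b}/8$. Since $p_k$ is nonincreasing,
$$p_T\ge\frac{T^{-12b}}{64\bar\tau}$$
for all large $T$. Monotonicity extends the bound to the remaining $T$, with a smaller constant. ∎
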